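# Matching Black-Box Bounds on the Cost of Inexact Normal Steps in PDE Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case cost of restoring feasibility for a constraint $A(y)-Bu=0$ in Hilbert space. Let $\sigma\ge1$ bound the linearized control-to-state operator and let $h$ be the affine covariant Kantorovich number, both taken on a neighborhood of the Newton homotopy. We compute normal steps by a projected conjugate gradient method that is terminated by step length alone. This needs $O(\sigma(\sqrt h+h))$ linearized PDE solves, plus a doubly logarithmic term in the accuracy. Conversely, every deterministic black-box method needs a constant times $\sigma(\sqrt h+h)$ operations in the worst case, where evaluations, derivative products and solves count one each. The upper bound rests on an exact formula for the worst-case length of the conjugate gradient iterates.

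**AMS MSC 2000:** 49M37, 90C55, 65F10, 68Q25

**Keywords:** optimization with PDEs, composite step methods, affine covariance, constraint preconditioner, oracle complexity

## 1. Introduction

Let $Y$ and $U$ be real Hilbert spaces, let $P$ be reflexive, and equip $X=Y\times U$ with the norm $\|(y,u)\|^2=\|y\|^2+\|u\|^2$. Our subject is the constraint in the optimal control problem

$$\min_{x\in X} f(x)\quad\text{s.t.}\quad c(x):=A(y)-Bu=0, \tag{1}$$

where $A:Y\to P^\star$ is twice continuously differentiable and $B:U\to P^\star$ is bounded and linear. By a *solve* we mean one application of $A'(y)^{-1}$ or of its adjoint.

A composite step method [9] approaches the feasible set by normal steps, which are minimum norm solutions of the linearized constraint. Schaller, Schiela and Stöcklein [13] approximate these steps by the projected preconditioned conjugate gradient (PPCG) method [7]. Their setting has an unusual feature. Already the starting vector of PPCG, which costs one solve, satisfies the linearized constraint exactly. All further iterations, at two solves each, serve only to make the step shorter. The authors relate the remaining error to the damping factors, derive termination criteria, and study the resulting cost by experiment.

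We ask how many solves it is worth spending on shortening the steps, and whether any other method could reach the feasible set at lower cost.

The answer depends on two numbers, defined in Section 2 on a neighborhood of the Newton homotopy. The first is a bound $\sigma\ge1$ for $\|A'(y)^{-1}B\|$. If the control norm contains a Tikhonov parameter $\alpha$, then $\sigma$ is typically of order $\alpha^{-1/2}$. The second is the Kantorovich number $h=\omega D$, where $\omega$ is an affine covariant Lipschitz constant and $D$ bounds the minimum norm correction of the initial residual. Apart from a doubly logarithmic term in the accuracy, the worst-case cost among deterministic black-box methods is of order

$$\sigma\,(\sqrt h+h). \tag{2}$$

Theorem 4.2 attains (2) with PPCG, given $\omega$ and $D$. Once damping has ended, its rule is to stop the inner iteration when the step is at most half as long as the previous one. Theorem 5.4 gives the matching lower bound, in which evaluations and derivative products are counted along with solves. We also allow short tangential steps. In that case the normal steps cost one solve per iteration plus $O(\sigma\omega)$ solves per unit of tangential length (Theorem 4.1).

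Earlier work treats outer and inner iterations separately. Nesterov [11] bounded the number of Gauss-Newton steps in the global phase by a residual-based analogue of $h$. Yudin and Gasnikov [14] prove a matching lower bound for Gauss-Newton-type methods under global nondegeneracy. They also describe a result of Shi and Wang that needs regularity only at the queried points. These bounds count linearizations and do not see the cost of solving with them.

Inexact linear solves are analyzed in [2, 5, 8, 12], with tolerances on residuals. The standard CG estimate, as in [12, Proposition 3.1], gives $O(\sigma\log 2\sigma)$ inner iterations per step in our setting. Multiplying outer and inner bounds yields $O(\sigma\log(2\sigma)(1+h))$ solves, with the same factor $\sigma\log2\sigma$ in front of the doubly logarithmic term. Our upper bound removes the logarithm, replaces $1+h$ by $\sqrt h+h$, and has no factor in front of the last term.

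The lower bounds for linear systems in [3, 10] do not apply here, because an affine constraint is satisfied after one solve. Nor can lower bounds for outer and inner iterations simply be multiplied, since a method may reuse information from one linearization at the next. We construct a nonlinear constraint on which such reuse does not help. The mechanism for hiding coordinates is the classical one of [10, 1], and the globalization in Section 4 is standard path following, cf. [4].

## 2. Definition of the problem class

If $c'(x)$ is surjective, let $c'(x)^-r$ be the minimum norm solution of $c'(x)v=r$, and write

$$|r|_x:=\|c'(x)^-r\|.$$

Given a starting point $x_0$ and $\omega>0$, we define

$$\mathcal F:=c^{-1}(0),\qquad \mathcal H:=\{x: c(x)=t\,c(x_0)\text{ for some }t\in[0,1]\},\qquad \Omega:=\{x:\operatorname{dist}(x,\mathcal H)<1/\omega\}.$$

**Assumption 2.1.** There are $\sigma\ge1$ and $\omega,D>0$ such that for every $x=(y,u)\in\Omega$ the operator $A'(y)$ has a bounded inverse and

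$$\|A'(y)^{-1}B\|\le\sigma, \tag{3}$$
$$|(c'(x+v)-c'(x))w|_x\le\omega\|v\|\|w\|\qquad\forall v,w\in X, \tag{4}$$
$$|c(x_0)|_x\le D. \tag{5}$$

We set $h:=\omega D$ and $d:=\min\{D,1/\omega\}$. For $w=v$, (4) is condition (21) of [13]. The assumption persists if $\sigma$, $\omega$ or $D$ is increased. It is also unaffected if $c$ is multiplied by an invertible operator.

The following two lemmas are standard in Newton theory.

**Lemma 2.2.** *Let $x,x+v\in\Omega$, $\omega\|v\|\le\frac12$, and $c(x)+c'(x)v=\bar r$. Then $|c(x+v)-\bar r|_{x+v}\le\omega\|v\|^2$.*

*Proof.* By (4), the residual $r:=c(x+v)-\bar r=\int_0^1(c'(x+sv)-c'(x))v\,ds$ satisfies $|r|_x\le\frac\omega2\|v\|^2$. The operator $G:=c'(x)^-(c'(x+v)-c'(x))$ has norm at most $\frac12$, and $c'(x+v)=c'(x)(I+G)$. Hence $w=(I+G)^{-1}c'(x)^-r$ solves $c'(x+v)w=r$, and $\|w\|\le2|r|_x$. □

**Lemma 2.3.** *Let $\operatorname{dist}(x,\mathcal H)\le\frac1{2\omega}$, $t\in[0,1]$ and $e:=|c(x)-tc(x_0)|_x\le\frac1{16\omega}$. Then there is $\bar x$ with $c(\bar x)=tc(x_0)$ and $\|x-\bar x\|\le\frac43e$.*

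*Proof.* Apply Newton's method with exact minimum norm steps to $c=tc(x_0)$, starting at $x$. By induction and Lemma 2.2, the step lengths satisfy $e_{j+1}\le\omega e_j^2\le e_j/4$. The iterates therefore stay within $\frac43e\le\frac1{12\omega}$ of $x$, and hence in $\Omega$. They converge, and the limit solves the equation by continuity of $c$ and $c'$. □

## 3. Iterative solution of the minimum norm problem

Fix $x\in\Omega$ and a residual $r$, and put $S:=A'(y)^{-1}B$ and $g:=A'(y)^{-1}r$. The solutions of $c'(x)v=r$ are the vectors $v=(g+Su,u)$ with $u\in U$.

We use the block triangular constraint preconditioner of [13, Section 7], for now with the exact Riesz operator $M_u$ of $U$. Then PPCG is the conjugate gradient method for

$$\min_{u\in U}\ \|g+Su\|^2+\|u\|^2,$$

started at $u=0$. Its $k$-th iterate $v_k$ is the shortest solution with $u=-S^\star\pi(SS^\star)g$, where $\pi$ is a polynomial of degree less than $k$. Computing $v_k$ takes $2k+1$ solves.

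**3.1. Length of the iterates.** Define $\theta>0$ by $\sinh\theta=1/\sigma$.

**Proposition 3.1.** *For all $k\ge0$,*

$$\|v_k\|\le\coth\big((2k+1)\theta\big)\,|r|_x. \tag{6}$$

*For every $k$ and $\sigma$, equality holds for some $S$ with $\|S\|=\sigma$ and some $g\neq0$.*

*Proof.* Let $\nu_g$ be the spectral measure of $SS^\star$ with respect to $g$. It is supported in $[0,\sigma^2]$. The exact minimizer is $u=-S^\star(I+SS^\star)^{-1}g$, so that $|r|_x^2=\int(1+\zeta)^{-1}d\nu_g(\zeta)$.

For $u=-S^\star\pi(SS^\star)g$ put $\varphi(\zeta):=1-(1+\zeta)\pi(\zeta)$. Expanding the squares shows

$$\|g+Su\|^2+\|u\|^2=\int\big((1-\zeta\pi)^2+\zeta\pi^2\big)\,d\nu_g=\int\frac{1+\zeta\varphi(\zeta)^2}{1+\zeta}\,d\nu_g. \tag{7}$$

Here $\varphi$ ranges over all polynomials of degree at most $k$ with $\varphi(-1)=1$.

The Chebyshev polynomial $T_{2k+1}$ is odd and satisfies $T_{2k+1}(\mathrm i\sinh\theta)=\mathrm i(-1)^k\sinh((2k+1)\theta)$. Thus

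$$s\,\varphi_*(s^2):=(-1)^k\,\frac{T_{2k+1}(s/\sigma)}{\sinh((2k+1)\theta)}$$

defines an admissible $\varphi_*$, and $\zeta\varphi_*(\zeta)^2\le\sinh^{-2}((2k+1)\theta)$ on $[0,\sigma^2]$. Inserting this into (7) gives (6).

For equality, take $S=\operatorname{diag}(\sqrt{\zeta_j})$ with $\zeta_j=\sigma^2\cos^2\frac{j\pi}{2k+1}$, $j=0,\dots,k$. At these points the bound on $\zeta\varphi_*^2$ is attained, and $\varphi_*$ alternates in sign. We can therefore choose $g_j\ne0$ such that, with a sign independent of $j$,

$$g_j^2\,\zeta_j\,\varphi_*(\zeta_j)=\pm\prod_{l\ne j}(\zeta_j-\zeta_l)^{-1}.$$

A divided difference of order $k$ annihilates polynomials of lower degree. Hence $\sum_jg_j^2\zeta_j\varphi_*(\zeta_j)\pi(\zeta_j)=0$ whenever $\deg\pi<k$. This is the optimality condition for minimizing (7), so $\varphi_*$ yields $v_k$, and (6) is an equality. □

The argument is of classical Chebyshev type. The same hyperbolic sine occurs in the analysis of the generalized conjugate gradient method [6]. What matters here is that (6) is relative to the exact step and not to the initial error.

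**3.2. Termination by step length.** We write $v(x,r,\Gamma)$ for the first PPCG iterate with $\|v_k\|\le\Gamma$. For $r=0$ this is $v_0=0$.

**Corollary 3.2.** *If $\Gamma>0$ and $\Gamma\ge2|r|_x$, then $v(x,r,\Gamma)$ exists and costs at most*

$$\max\{1,\ 5\sigma|r|_x/\Gamma\}$$

*solves.*

*Proof.* Let $r\neq0$ and $K:=\Gamma/|r|_x\ge2$. If $K\ge\coth\theta=\sqrt{1+\sigma^2}$, then $v_0$ is accepted.

Otherwise $K<\sqrt2\,\sigma$. By convexity, $\operatorname{artanh}(1/K)\le(\ln3)/K$. By concavity, $\theta\ge\operatorname{arsinh}(1)/\sigma$. Since $\ln3/\operatorname{arsinh}(1)<\frac54$, (6) shows that every odd number $2k+1\ge\frac{5\sigma}{4K}$ suffices. The least such number is below

$$2+\frac{5\sigma}{4K}\le\Big(2\sqrt2+\frac54\Big)\frac\sigma K\le\frac{5\sigma}K.\qquad\square$$

## 4. Adaptive termination and total number of solves

Throughout this section Assumption 2.1 is in force.

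**4.1. Undamped normal steps.** Starting from $x_1$ and $\Gamma_1\ge0$, we consider the composite steps

$$\delta n_j:=v(x_j,-c(x_j),\Gamma_j),\qquad x_{j+1}:=x_j+\delta n_j+\delta t_j,\qquad\Gamma_{j+1}:=\tfrac12\|\delta n_j+\delta t_j\|, \tag{8}$$

with tangential steps $\delta t_j\in\ker c'(x_j)$. The termination rule in (8) is the one that [13, Section 5.2] uses for the simplified normal step, now applied to every normal step. It requires neither an error estimator nor any constant of the problem.

**Theorem 4.1.** *Suppose that*

$$\operatorname{dist}(x_j,\mathcal H)\le\frac1{2\omega},\qquad\Gamma_j\le\frac1{8\omega},\qquad|c(x_j)|_{x_j}\le4\omega\Gamma_j^2 \tag{9}$$

*holds for $j=1$, and that $\|\delta t_j\|\le\frac1{8\omega}$ for all $j$. Then (8) is well defined, (9) holds for all $j$, and*

$$\operatorname{dist}(x_j,\mathcal F)\le\tfrac{16}3\,\omega\Gamma_j^2. \tag{10}$$

*The step $\delta n_j$ costs at most $\max\{1,20\sigma\omega\Gamma_j\}$ solves. The first $N$ normal steps together cost at most*

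$$N+20\,\sigma\omega\Big(2\Gamma_1+\sum_{j<N}\|\delta t_j\|\Big). \tag{11}$$

*Proof.* Assume (9) for some $j$. Then $|c(x_j)|_{x_j}\le\frac1{16\omega}$, so Lemma 2.3 gives (10) and in particular $\operatorname{dist}(x_j,\mathcal H)\le\frac1{12\omega}$. Moreover $2|c(x_j)|_{x_j}\le8\omega\Gamma_j^2\le\Gamma_j$. Corollary 3.2 thus yields the existence and the cost of $\delta n_j$. If $\Gamma_j=0$, then $c(x_j)=0$ and $\delta n_j=0$.

The full step has length at most $\frac1{4\omega}$. Therefore $\Gamma_{j+1}\le\frac1{8\omega}$ and $\operatorname{dist}(x_{j+1},\mathcal H)\le\frac1{3\omega}$. Lemma 2.2 gives $|c(x_{j+1})|_{x_{j+1}}\le\omega(2\Gamma_{j+1})^2$, which completes (9) for $j+1$.

Finally, summing $\Gamma_{j+1}\le\frac12\Gamma_j+\frac12\|\delta t_j\|$ gives $\sum_{j\le N}\Gamma_j\le2\Gamma_1+\sum_{j<N}\|\delta t_j\|$, and (11) follows. □

The bound on the inner work *decreases* as the outer iteration converges. If $\delta t_j\to0$, then from some index on each normal step is a single state solve. This agrees with the early exits observed in [13, Section 7].

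**4.2. Globalization strategy.** Far from $\mathcal F$ we aim at the residuals $t\,c(x_0)$ for decreasing $t$. This coincides with the usual damping if the current residual lies exactly on that segment. In general, it also removes the deviation left by the previous step.

---

**Algorithm 1** Restoration of feasibility with inexact normal steps

**Require:** $x_0$, $\omega$, $D$, accuracy $\varepsilon>0$

1. $x\leftarrow x_0$, $\ t\leftarrow1$, $\ \Gamma\leftarrow\frac12\sqrt{D/\omega}$
2. **if** $h>\frac1{16}$ **then**
3. &emsp; **while** $t>0$ **do** // damped phase
4. &emsp;&emsp; $t\leftarrow\max\{0,\,t-\frac3{64h}\}$
5. &emsp;&emsp; $x\leftarrow x+v\big(x,\ t\,c(x_0)-c(x),\ \frac1{8\omega}\big)$
6. &emsp; $\Gamma\leftarrow\frac1{16\omega}$
7. **while** $\frac{16}3\omega\Gamma^2>\varepsilon$ **do** // undamped phase
8. &emsp; $\delta n\leftarrow v(x,-c(x),\Gamma)$, $\ x\leftarrow x+\delta n$, $\ \Gamma\leftarrow\frac12\|\delta n\|$
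9. **return** $x$

---

**Theorem 4.2.** *Let Assumption 2.1 hold and $0<\varepsilon\le d$. Then Algorithm 1 returns $x$ with $\operatorname{dist}(x,\mathcal F)\le\varepsilon$ after at most*

$$20\,\sigma\sqrt h+54\,\sigma h+\Big\lceil\log_2\log_2\frac{4d}\varepsilon\Big\rceil \tag{12}$$

*solves and at most as many evaluations of $c$.*

*Proof.* Every step uses one evaluation of $c$ and at least one solve, so it is enough to count solves.

*Damped phase.* Let $h>\frac1{16}$. We claim that the loop preserves

$$\operatorname{dist}(x,\mathcal H)\le\frac1{48\omega},\qquad|c(x)-tc(x_0)|_x\le\frac1{64\omega}.$$

Both hold initially. After line 4, (5) gives

$$|c(x)-tc(x_0)|_x\le\frac1{64\omega}+\frac{3D}{64h}=\frac1{16\omega}.$$

By Corollary 3.2, line 5 costs at most $\frac52\sigma$ solves. The new point lies within $\frac1{48\omega}+\frac1{8\omega}<\frac1{2\omega}$ of $\mathcal H$. Lemma 2.2 restores the second bound, and Lemma 2.3 then restores the first. There are $\lceil64h/3\rceil$ passes, so the phase costs at most $54\sigma h+\frac52\sigma$.

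*Undamped phase.* For either range of $h$, the values $x_1,\Gamma_1$ at line 7 satisfy (9) and $4\omega\Gamma_1^2\le d$. We apply Theorem 4.1 with $\delta t_j=0$, so that $\Gamma_{j+1}\le\Gamma_j/2$.

The steps with $20\sigma\omega\Gamma_j>1$ cost at most $40\sigma\omega\Gamma_1$ in total. For $h\le\frac1{16}$ this equals $20\sigma\sqrt h$. For $h>\frac1{16}$ it equals $\frac52\sigma$, and $\frac52\sigma+\frac52\sigma\le20\sigma\sqrt h$. This accounts for the first two terms of (12).

Let $J$ be the first index with $20\sigma\omega\Gamma_J\le1$. For $j\ge J$ each step costs one solve, so $\delta n_j$ is the starting vector of PPCG. By (6) with $k=0$ and by (9),

$$\Gamma_{j+1}\le\tfrac12\sqrt2\,\sigma\cdot4\omega\Gamma_j^2\le5\sigma\omega\Gamma_j^2.$$

Since $5\sigma\omega\Gamma_J\le\frac14$, we obtain $\Gamma_{J+l}\le4^{1-2^l}\Gamma_1$. For $l=\lceil\log_2\log_2(4d/\varepsilon)\rceil\ge1$ it follows that

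$$\tfrac{16}3\,\omega\Gamma_{J+l}^2\le\tfrac43\,d\cdot16^{1-2^l}\le\tfrac43\,d\cdot2^{-2^l}\le\varepsilon.$$

Thus the loop ends after at most $l$ such steps, and (10) gives the accuracy. □

## 5. A lower bound for black-box methods

A *deterministic black-box method* knows the spaces with their scalar products, the operator $B$, the point $x_0$, and $\sigma,\omega,D,\varepsilon$. It learns about $A$ by queries. In a query it chooses an arbitrary point $y$ and arbitrary vectors, depending on all earlier answers, and receives one of

$$A(y),\quad A'(y)v,\quad A'(y)^\star p,\quad A'(y)^{-1}r,\quad A'(y)^{-\star}\ell,\quad A''(y)(v,\hat v),\quad pA''(y)(v,\cdot). \tag{13}$$

All other computations are free, and the output may be any point. The model includes Krylov recycling, quasi-Newton updates, second order corrections and reduced space methods.

**5.1. Construction of the constraint.** The constraint describes a unit mass that has to pass through a chain of $n$ cells. The control can carry the mass through the whole chain at bounded cost, which keeps $\omega$ and $D$ small. The cells can store only half of the mass, so it cannot be left on the way. Each query reveals only one further cell. For large $h$ we connect $L$ such chains by a clock, with gates that hide each chain until its predecessor has delivered.

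Fix smooth functions $a,\psi,\chi:\mathbb R\to\mathbb R$ with the following properties:

- $a(0)=0$ and $0\le a'\le1$, with $a'=1$ on $[-2,2]$ and $a'=0$ outside $[-4,4]$. In particular $|a|\le4$.
- $\psi=0$ on $[-1,1]$ and $0\le\psi'\le1$, with $\psi'=1$ outside $[-2,2]$.
- $0\le\chi\le1$, with $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac23,\infty)$.

The parameters are integers $n\ge0$ and $L\ge1$ and a real number $\lambda\ge1$. We require $\lambda=1$ if $L\ge2$. For $n\ge1$ put $\eta:=\lambda/\sqrt n$.

The state consists of a clock $\tau\in\mathbb R$ and, for $i=1,\dots,L$, of $\xi^i,z^i\in\mathbb R^n$ and $w^i\in\mathbb R$. The control consists of $u^1,\dots,u^L\in\mathbb R^n$. All norms are Euclidean. We define the fluxes

$$\Phi^1_0:=\tau,\qquad\Phi^i_0:=\chi(\tau-i+1)\,\chi(2w^{i-1})\quad(i\ge2),\qquad\Phi^i_j:=\sqrt n\,z^i_j+\frac{\psi(\xi^i_j/\eta)}{8\sqrt n}\quad(1\le j\le n).$$

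The components of $c$ are

$$\underbrace{\tau-L}_{\text{clock row}},\qquad\underbrace{\frac{a(\xi^i_j/\eta)}{8n}+\Phi^i_j-\Phi^i_{j-1}}_{\text{cell rows}},\qquad\underbrace{w^i-\Phi^i_n}_{\text{end rows}},\qquad\underbrace{z^i_j-u^i_j}_{\text{control rows}}, \tag{14}$$

and $x_0=0$. For $n=0$ only the clock and end rows are present. This constraint has the form (1), with $B$ the injection into the control rows. Only the clock row of $c(x_0)$ is nonzero. Hence $\mathcal H$ consists of the points with $\tau\in[0,L]$ at which all other rows vanish.

To check Assumption 2.1 we may replace the cell and end rows by their scaled partial sums, since this is an invertible linear transformation. Put $\mu^i_j:=\frac1{8n}\sum_{l\le j}a(\xi^i_l/\eta)$ and $\mu_0^i:=0$, so that $|\mu^i_j|\le\frac12$. The new rows are

$$E^i_j=z^i_j+\frac{\psi(\xi^i_j/\eta)}{8n}+\frac{\mu^i_j-\Phi^i_0}{\sqrt n}\quad(1\le j\le n),\qquad E^i_{n+1}=w^i+\mu^i_n-\Phi^i_0. \tag{15}$$

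**5.2. Verification of the assumptions.**

**Lemma 5.1.** *Every feasible point has $w^L\ge\frac12$. If $\operatorname{dist}(x,\mathcal H)<\frac16$, then $\Phi^i_0=\chi(\tau-i+1)$ in a neighborhood of $x$, for all $2\le i\le L$.*

*Proof.* We show by induction on $i$ that on $\mathcal H$

$$\tau\ge i\quad\Longrightarrow\quad w^i\ge\tfrac12. \tag{16}$$

Since $E^i_{n+1}=0$ gives $w^i\ge\Phi^i_0-\frac12$, it suffices to show $\Phi^i_0\ge1$. For $i=1$ we have $\Phi^1_0=\tau\ge1$. For $i\ge2$ both factors of $\Phi^i_0$ equal one, the second by the induction hypothesis. Feasible points have $\tau=L$, so the first claim follows.

Now let $\bar x\in\mathcal H$ and $\|x-\bar x\|<\frac16$. If $\bar\tau<i-1$, then $\chi(\tau-i+1)$ vanishes near $x$. Otherwise (16) gives $w^{i-1}>\frac13$, so $\chi(2w^{i-1})=1$ near $x$. □

**Lemma 5.2.** *There is an absolute constant $C\ge6$ such that (14) satisfies Assumption 2.1 with*

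$$\sigma=\max\{1,23\lambda n\},\qquad\omega=C/\lambda^2,\qquad D=CL.$$

*Proof.* We work at an arbitrary point $x$ if $L=1$, and at a point with $\operatorname{dist}(x,\mathcal H)<\frac16$ if $L\ge2$. As $C\ge6$, this covers $\Omega$. By Lemma 5.1, the derivative of each $\Phi^i_0$ at $x$ involves only $\delta\tau$.

*Condition (3).* Order the unknowns as $z,\tau,\xi^1,w^1,\xi^2,w^2,\dots$. Then $A'(y)$ is triangular with positive diagonal, because $a'+\psi'\ge1$. So it is invertible, in fact at every $y$.

Let $A'(y)\delta y=Bu$. Then $\delta\tau=0$, $\delta z=u$ and $\delta\Phi^i_0=0$, and the chains decouple. We fix one chain, drop its index, and assume $n\ge1$. Put

$$\alpha_j:=a'(\xi_j/\eta),\qquad\beta_j:=\sqrt n\,\psi'(\xi_j/\eta),\qquad p_j:=\frac{\delta\xi_j}{8n\eta},\qquad b_j:=\sqrt n\,u_j.$$

With $q_j:=\delta\Phi_j=b_j+\beta_jp_j$ and $q_0=0$, the cell and end rows read

$$\alpha_jp_j+q_j-q_{j-1}=0,\qquad\delta w=q_n.$$

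Eliminating $p_j$ gives $q_j=(\beta_jq_{j-1}+\alpha_jb_j)/(\alpha_j+\beta_j)$. This is a convex combination, so $|q_j|\le\|b\|$ for all $j$. Furthermore,

$$\frac12\sum_j\alpha_j^2p_j^2=\frac12\sum_j(q_j-q_{j-1})^2\le\sum_j(q_j-q_{j-1})q_j=-\sum_j\alpha_jp_j(b_j+\beta_jp_j)\le\Big(\sum_j\alpha_j^2p_j^2\Big)^{1/2}\|b\|.$$

Hence the cells with $\alpha_j=1$ contribute at most $4\|b\|^2$ to $\|p\|^2$. In every other cell $\beta_j=\sqrt n$, so $|p_j|=|q_j-b_j|/\sqrt n\le2\|b\|/\sqrt n$. These cells also contribute at most $4\|b\|^2$. Thus $\|p\|^2\le8n\|u\|^2$, and

$$\|\delta\xi\|^2+|\delta w|^2+\|\delta z\|^2\le(512\lambda^2n^2+n+1)\|u\|^2\le(23\lambda n)^2\|u\|^2.$$

*Condition (4).* Let $r$ be a residual that vanishes in the clock and control rows, and let $\rho$ denote its components in the rows (15). We solve $c'(x)v=r$ by

$$\delta\tau=0,\qquad\delta\xi=0,\qquad(\delta z,\delta w)=\rho,\qquad\delta u=\delta z.$$

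Therefore

$$|r|_x\le\sqrt2\,\|\rho\|. \tag{17}$$

The clock and control rows are affine. So it remains to show that $\|E''(x')(v,\hat v)\|\le C_0\lambda^{-2}\|v\|\|\hat v\|$ at every $x'\in X$, where $C_0$ stands for absolute constants. We treat the three nonlinear terms of (15) in turn, using $n\eta^2=\lambda^2$.

- The term with $\psi$ contributes at most $C_0\lambda^{-2}$ times the product of the $\xi^i_j$-components of $v$ and $\hat v$ to row $E^i_j$. This gives the required bound.
- By Cauchy-Schwarz, $|(\mu^i_j)''(v,\hat v)|\le C_0\lambda^{-2}\|v^i\|\|\hat v^i\|$, where $v^i$ is the $\xi^i$-component of $v$. These terms enter chain $i$ with the weights $(n^{-1/2},\dots,n^{-1/2},1)$, whose norm is at most $\sqrt2$. Summing squares over $i$ gives the required bound.
- The fluxes $\Phi^i_0$ enter with the same weights. They are nonlinear only for $i\ge2$, and then $\lambda=1$. Terms containing a derivative of $\chi(\tau-i+1)$ are nonzero for at most one $i$. The remaining term is bounded by $C_0$ times the product of the $w^{i-1}$-components of $v$ and $\hat v$, and we again sum squares over $i$.

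*Condition (5).* The step $\delta\tau=-L$ produces the clock row of $c(x_0)$. It changes $\Phi^1_0$ and at most one other $\Phi^i_0$, each by at most $C_0L$. By (17), the resulting changes in the rows (15) are cancelled by a correction of norm at most $C_0L$. □

**5.3. Information gained by one query.** We assign indices to the state variables and rows:

- $\tau$ and the clock row have index $0$;
- $\xi^i_j$, $z^i_j$ and the corresponding cell and control rows have index $(i-1)(n+1)+j$;
- $w^i$ and the $i$-th end row have index $i(n+1)$.

The largest index is $N:=L(n+1)$, and it belongs to $w^L$. Let $V_k$ be the space of vectors whose components with index larger than $k$ vanish.

**Lemma 5.3.** *If the point and the vectors of a query lie in $V_k$, $k\ge0$, then the answer (13) lies in $V_{k+1}$.*

*Proof.* A row with index $l\ge1$ depends only on variables with index $l$ or $l-1$ and, for the first row of a chain, on $\tau$. If $y\in V_k$ and $l\ge k+2$, then the variables with index $l$ and $l-1$ are zero. Since $a(0)=\psi(0)=\chi(0)=0$, the row vanishes. Thus $A(V_k)\subset V_{k+1}$, and differentiation along $V_k$ settles $A'(y)v$ and $A''(y)(v,\hat v)$.

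Rows with index at most $k$ depend only on variables with index at most $k$. This settles $A'(y)^\star p$ and $pA''(y)(v,\cdot)$.

For the solves, split the state into $(\tau,\xi,w)$ and $z$. Then

$$A'(y)=\begin{pmatrix}F&G\\0&I\end{pmatrix},$$

where $F$ is lower triangular and $G$ is lower bidiagonal with respect to the indices. The function $\psi$ and the gate $\chi(2\,\cdot)$ vanish near zero. Hence for $y\in V_k$ the rows of $F$ with index at least $k+2$ contain only their diagonal entry, and $F^{-1}$ preserves $V_{k+1}$. Consequently

$$A'(y)^{-1}(r,s)=(F^{-1}(r-Gs),\,s)\in V_{k+1}.$$

The adjoint of $A'(y)$ preserves $V_k$, as shown above. Since it is invertible and $V_k$ is finite dimensional, so does its inverse. □

**Theorem 5.4.** *There is an absolute constant $\kappa>0$ with the following property. Let $\sigma\ge1$, $\omega,D>0$ and $0<\varepsilon\le\kappa d$. Let $U=\ell^2$, $Y=P^\star=\ell^2\times\ell^2$, $Bu=(0,u)$ and $x_0=0$. For every deterministic black-box method there is a smooth $A$ such that Assumption 2.1 holds, $A'(y)$ is invertible for all $y$, and the method either makes at least*

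$$\kappa\,\sigma(\sqrt h+h)$$

*queries or returns a point $x$ with $\operatorname{dist}(x,\mathcal F)>\varepsilon$.*

*Proof.* *Choice of parameters.* We replace (14) by $s\,c(x/s)$ with $s>0$. This leaves $B$, the constant in (3) and Lemma 5.3 unchanged. It divides the constant in (4) by $s$ and multiplies the constant in (5) by $s$. With $C$ from Lemma 5.2, choose

$$\begin{aligned}&L=\lfloor h/C^2\rfloor,&&\lambda=1,&&s=C/\omega&&\text{if }h\ge2C^2,\\&L=1,&&\lambda=\sqrt2\,C/\sqrt h,&&s=D/C&&\text{if }h<2C^2.\end{aligned}$$

In both cases put $n:=\lfloor\sigma/(23\lambda)\rfloor$. By Lemma 5.2, the scaled constraint satisfies Assumption 2.1 with the given $\sigma,\omega,D$.

In the first case $N\ge\sigma h/(46C^2)$ and $\sqrt h\le h$. In the second case $N\ge\sigma\sqrt h/(23\sqrt2\,C)$ and $h\le\sqrt2\,C\sqrt h$. So $N\ge\kappa\sigma(\sqrt h+h)$ if $\kappa$ is small enough.

By Lemma 5.1, every point with $w^L=0$ has distance at least $s/2\ge d/(2C)$ from the feasible set. This exceeds $\varepsilon$ if $\kappa<1/(2C)$.

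*Embedding.* Let $(e_l)_{l=0}^N$ and $(e'_l)_{l=0}^N$ be orthonormal families in the first and the second factor of $\ell^2\times\ell^2$. We place the variables $\tau,\xi,w$ and the clock, cell and end rows along the $e_l$, according to their indices. We place $z$, $u$ and the control rows along the $e'_l$ in the same way. On the orthogonal complement of the vectors used, $A$ acts as the identity.

The additional equations are affine and decoupled from (14), and their control-to-state operator has norm one. Hence Assumption 2.1 and the distance bound persist. The operator $B$ does not depend on the two families.

*Choice of the families.* Fix $e_0,e'_0$ arbitrarily. When the $k$-th query is made, $1\le k<N$, choose $e_k,e'_k$ orthogonal to their predecessors and to all arguments of the first $k$ queries. All later vectors will be orthogonal to these arguments as well. The coordinates of the arguments of query $k$ therefore lie in $V_{k-1}$.

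By Lemma 5.3, the answer is determined by the vectors chosen up to index $k$. This includes its part in the orthogonal complement, which is zero or the corresponding part of an argument. So the answers agree with the final operator $A$, whichever admissible choices are made later.

If the method stops after fewer than $N$ queries, choose all remaining vectors orthogonal to its output too. These include $e_N$, so the output has $w^L=0$ and its distance from $\mathcal F$ exceeds $\varepsilon$. Otherwise complete the families after query $N-1$. On the resulting operator the method makes at least $N$ queries. □

Theorems 4.2 and 5.4 agree up to an absolute factor whenever $\varepsilon\le\kappa d$ and the last term of (12) is at most a fixed multiple of $\sigma(\sqrt h+h)$. For $h<2C^2$, the hard constraint satisfies (3)–(5) on all of $X$.

## 6. Application to the composite step method

We finally translate the estimates to the quantities used in [13].

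**6.1. Damping factor and relative error.** Let $\Delta n$ be a normal step computed with $m=2k+1$ solves, and let $\Delta n_{\rm ex}$ be the exact one. Let $\nu$ and $\nu_{\rm ex}$ be their damping factors for the same trust region radius. The error is orthogonal to $\Delta n_{\rm ex}$, so Proposition 3.1 gives

$$\frac\nu{\nu_{\rm ex}}\ge\tanh(m\theta),\qquad\frac{\|\Delta n-\Delta n_{\rm ex}\|}{\|\Delta n_{\rm ex}\|}\le\frac1{\sinh(m\theta)}.$$

Both bounds are attained, the first when the exact step is damped. They express [13, Lemma 4.4] in terms of work.

Since $\theta\le1/\sigma$, enforcing a fixed relative error $\gamma$ takes at least $\sigma\operatorname{arsinh}(1/\gamma)$ solves in the worst case, however small the residual is. Termination by step length avoids this cost when $h$ is small. At the other extreme, omitting PPCG altogether amounts to Newton's method for the state equation alone. By (6) with $k=0$, the bound for its Kantorovich number is $(1+\sigma^2)h$. For $h\le1$, the optimal cost (2) is of the order of the square root of that bound.

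**6.2. Simplified normal step.** The right hand side of the simplified normal step satisfies $|r|_x\le\frac\omega2\|\delta x\|^2$. Suppose that $x\in\Omega$ and $\omega\|\delta x\|\le\Theta_{\delta s}$. By Corollary 3.2, the criterion $\|\delta s\|\le\Theta_{\delta s}\|\delta x\|$ of [13, Section 5.2] is met after at most

$$\max\Big\{1,\ \frac{5\,\sigma\omega\|\delta x\|}{2\,\Theta_{\delta s}}\Big\}$$

solves.

**6.3. Approximate mass matrix.** In [13] the preconditioner contains $\operatorname{diag}M_u$ in place of $M_u$. More generally, suppose that it contains $\tilde M_u$, scaled so that $\tilde M_u\le M_u\le\beta\tilde M_u$. The scaling does not affect the primal iterates. We write

$$\|g+Su\|^2+\|u\|^2=\Big(\|g+Su\|^2+\|u\|^2_{M_u-\tilde M_u}\Big)+\|u\|^2_{\tilde M_u}.$$

This is the problem of Section 3 for the operator $u\mapsto(Su,u)$, whose second component is measured by $M_u-\tilde M_u$. With respect to $\|\cdot\|_{\tilde M_u}$, this operator has norm at most $\hat\sigma$, where $1+\hat\sigma^2=\beta(1+\sigma^2)$. All upper bounds therefore hold with $\hat\sigma$ in place of $\sigma$.

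**6.4. Scope of the results.** The upper bounds assume exact solves and a fixed scalar product. Algorithm 1 uses $\omega$ and $D$ themselves, rather than the a posteriori estimates of [13], but it does not use $\sigma$. The work for tangential steps and Lagrange multipliers is not included in (11).

The lower bound counts all operations in (13). It is a bound on solves for methods that perform a bounded number of other queries per solve, as Algorithm 1 does. We have not proved it for randomized methods, and we claim no lower bound for the last term of (12). It does not exclude faster methods that exploit the structure of a particular differential operator.
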